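# On the Accuracy of Sparse Curvature Matrices in Derivative Free Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—A generating set search method can estimate a Hessian with a known sparsity pattern and $r$ unknown entries from second differences along its orthogonal search directions. Suppose that the Hessian is $L$-Lipschitz, and that it is banded or has a bounded number of nonzeros per row. We show that, for any such directions, $O(r)$ suitably weighted differences give a Frobenius error $O(\sqrt r\,L\eta)$, where $\eta$ is the radius of the sampled region. For tridiagonal Hessians of order $n$ this replaces the factor $n^{5/2}$ of Frimannslund and Steihaug by $n^{1/2}$, using a constant factor more differences. In the worst case over the directions this order is optimal, even in the spectral norm. For the same patterns we find the optimal order under every concave modulus of continuity. We also treat Lipschitz Hessians that are bordered block diagonal, with blocks and border of a common size of at least $2\log_2 n$. There the optimal factor is $\sqrt r$ if the differences share a corner, and $(nr)^{1/3}$, up to a logarithm, if their corners are arbitrary.**

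***Keywords*-Generating Set Search, Derivative-Free Optimization, Sparse Hessians, Lower Bounds.**

## I. Introduction

We consider the problem

$$\min_{x\in\mathbb R^n} f(x),\qquad n\ge2,$$

when only values of $f$ are available. Generating set search (GSS) methods [15] compare the current value with values along a finite set of directions. Their efficiency depends on how well these directions fit the function. Frimannslund and Steihaug [8] proposed to complete the sampled points to rectangles, assemble the resulting second differences in a matrix $C$, and search along the eigenvectors of $C$.

If $f$ is partially separable [12], that is, a sum of functions of a few variables each, its Hessian is typically sparse. Let $r$ be the number of entries in the lower triangle that may be nonzero. In [9] the same authors compute $C$ from $r$ differences by solving a square system with a matrix $A$. Their main theorem says that $C$ converges to the Hessian. It rests on the estimate [9, Lemma 4]

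$$\|C-\nabla^2f(x)\|\le\|A^{-1}\|\,nL\eta, \tag{1}$$

where $L$ is a Lipschitz constant of the Hessian and $\eta$ measures the spread of the samples. The row selection of Gu and Eisenstat [13] guarantees $\|A^{-1}\|=O(n\sqrt r)$. The factor multiplying $L\eta$ is then $O(n^2\sqrt r)$, or $O(nr)$ if the argument is carried out in the Euclidean norm.

Convergence to second-order stationary points, conjectured in [9], was established for methods of this type in [1], and a complexity analysis followed in [11]. With a full set of $n(n+1)/2$ differences the known error factor is of order $n$ [8], [7, Lemma 3.3]. More general direction sets are studied in [14], and random samples for unknown patterns in [2]. We know of no bound below order $n$ that holds for arbitrary orthogonal search directions.

No argument that only uses the bound $L\eta$ on the error of each difference can do better. Indeed, if all components of the directions $q_i$ are $\pm n^{-1/2}$, the matrix $X=nL\eta\,e_1e_1^T$ satisfies $|q_i^TXq_j|=L\eta$ for all $i,j$.

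In this paper we get below order $n$ by using the fact that sparsity also restricts how the Hessian can *vary*. We use slightly more than $r$ differences, chosen by the sparsification theorem of Batson, Spielman and Srivastava [3]. Applying that theorem to least squares is a known idea [4], and by itself it gives the factor $O(n)$. Our contributions are the smaller factors in Table I and the lower bounds.

| Sparsity pattern | Common corner | Arbitrary corners |
|---|---|---|
| Banded, or bounded number of nonzeros per row | $\Theta(\sqrt r)$ | $\Theta(\sqrt r)$ |
| Arrowhead, tree or planar graph | $\Theta(\sqrt n)$ | $O(n^{2/3}\log n)$ |
| Bordered block diagonal, blocks and border of size $s\ge2\log_2n$ | $\Theta(\sqrt r)$ | $\Omega((nr)^{1/3})$ and $O((nr)^{1/3}\log n)$ |
| Any pattern with $r=O(n)$ | $O(n^{3/4})$ | $O(n^{5/6}\log n)$ |

Table I. Error divided by $L\eta$, in the worst case over $f$ and the directions. Upper bounds use $O(r)$ differences and hold in the Frobenius norm. Lower bounds hold in the spectral norm, even if all pairs of directions are used.

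One can also ignore the search directions and spend $r+n$ new evaluations on coordinate differences. Each entry then has error $O(L\eta)$, so the Frobenius error is $O(\sqrt r\,L\eta)$, and the spectral error may be much smaller. By the first row of Table I, rotated directions attain the same Frobenius order, while the gain in the spectral norm can be lost.

Section II describes the search method and Section III the choice of differences. The upper bounds and the convergence theorem are proved in Section IV. Section V constructs the functions that give the lower bounds, and Section VI lists what remains open.

## II. Generating set search and average curvature

Throughout, $f\in C^2(\mathbb R^n)$ and $H=\nabla^2f$. We write $\|\cdot\|$ for the Euclidean norm and the operator norms it induces, and $\|\cdot\|_F$ for the Frobenius norm. We use one of two assumptions.

**(M)** On a box $\Omega$, that is, a product of intervals, $\|H(x)-H(y)\|\le\omega(\|x-y\|)$. Here $\omega$ is continuous, concave and nondecreasing, with $\omega(0)=0$.

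**(L)** For all $x,y\in\mathbb R^n$, $\|H(x)-H(y)\|\le L\|x-y\|$.

Assumption (L) is the case $\Omega=\mathbb R^n$, $\omega(t)=Lt$ of (M). Every $C^2$ function satisfies (M) on every compact box, with $\omega$ the least concave majorant of the modulus of continuity of $H$.

The search directions are $\pm q_1,\dots,\pm q_n$, where $Q=[q_1\ \cdots\ q_n]$ is orthogonal. Given a *corner* $y$ and nonzero *sides* $h,h'$, the difference belonging to the pair $(i,j)$ is

$$c_{ij}=\frac{f(y+hq_i+h'q_j)-f(y+hq_i)-f(y+h'q_j)+f(y)}{hh'}. \tag{2}$$

The corner and sides may depend on the pair. We allow $i=j$, where $h'=-h$ gives the central second difference. Put $\varphi_{ij}(y)=q_i^TH(y)q_j$. Two applications of the fundamental theorem of calculus give the following.

*Lemma 1:* The difference (2) is the average of $\varphi_{ij}$ over its rectangle:

$$c_{ij}=\int_0^1\!\!\int_0^1\varphi_{ij}(y+t_1hq_i+t_2h'q_j)\,dt_1\,dt_2.$$

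In [9] the differences are collected while the iterate moves, so their corners vary. They can also be collected at a common corner, as in Figure 1, which is similar to the methods of [1], [11]. There, each off-diagonal difference costs one extra evaluation and the diagonal ones cost none. Our error estimates cover both arrangements.

> Given $x$, an orthogonal $Q$, a step length $\delta>0$ and a forcing function $\rho$, repeat:
>
> 1. Poll the points $x\pm\delta q_i$. If one has a value below $f(x)-\rho(\delta)$, move there, optionally double $\delta$, and end the iteration.
> 2. Compute the selected differences with corner $x$ and $|h|=|h'|=\delta$. Compute $C$ from (5) below, and replace $Q$ by an orthogonal matrix of eigenvectors of $C$.
> 3. Poll as in step 1 with the new $Q$. If this fails too, halve $\delta$.

Figure 1. A GSS method whose differences share a corner.

## III. Choosing the differences for separable functions

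The *pattern* is a known symmetric set $\mathcal P\subseteq\{1,\dots,n\}^2$, containing the diagonal, such that $H_{ab}\equiv0$ for $(a,b)\notin\mathcal P$. The symmetric matrices supported on $\mathcal P$ form a space $\mathcal S$ of dimension $r$, and $|\mathcal P|\le2r$.

Fix any partition of the variables into groups $V_1,\dots,V_m$. Two groups $V_I,V_J$ are *adjacent* if $\mathcal P$ meets $V_I\times V_J$, so each group is adjacent to itself. Let $N_I$ be the union of the groups adjacent to $V_I$, and $O_I$ the union of those with index $J\ge I$. Let $D$ be the largest number of groups adjacent to one group, and put

$$R=\sum_I|V_I|\,|N_I|,\qquad \Lambda=\sum_I|O_I|\,|N_I|.$$

Then $|\mathcal P|\le R\le\Lambda$. Table II gives examples.

| Pattern | Groups | Bounds |
|---|---|---|
| Arbitrary | One group | $m=D=1$, $R=\Lambda=n^2$ |
| At most $d$ nonzeros per row | Single variables | $m=n$, $D\le d$, $R\le dn$ |
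| Band of half-width $s$, $1\le s\le n$ | $s$ consecutive variables | $m=\lceil n/s\rceil$, $D\le3$, $R\le3ns$ |
| At most $g$ nonzeros per column of the lower triangle | Single variables | $\Lambda\le2gr$ |
| Bordered block diagonal, blocks and border of size $s$ | The blocks, then the border | $\Lambda\le5ns$ |

Table II. Groupings of some patterns. In the third and fifth rows, $r$ is of order $ns$.

After reordering the variables, trees and arrowheads have $g\le2$, and planar graphs have $g\le6$. Every pattern has $g\le\sqrt{2r}$ when its rows are sorted by increasing number of nonzeros. Indeed, each $b\in O_a$ then satisfies $|N_b|\ge|N_a|\ge|O_a|$, so $|O_a|^2\le|\mathcal P|$.

For a vector $u$, let $u_V$ agree with $u$ on the index set $V$ and vanish elsewhere. Define nonnegative $n\times n$ matrices by

$$U_{ij}^2=\sum_I\|(q_i)_{V_I}\|^2\|(q_j)_{N_I}\|^2,\qquad Y_{ij}^2=\sum_I\|(q_i)_{O_I}\|^2\|(q_j)_{N_I}\|^2,$$

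$$B_{ij}=Y_{ij}+Y_{ji},\qquad \tilde B_{ij}=B_{ij}^{2/3}.$$

Orthogonality of $Q$ gives $\sum_i\|(q_i)_V\|^2=|V|$ for every $V$. Using Hölder's inequality for the last bound, we obtain

$$\|U\|_F=\sqrt R,\qquad\|B\|_F\le2\sqrt\Lambda,\qquad\|\tilde B\|_F\le(4n\Lambda)^{1/3}. \tag{3}$$

The next lemma is [3, Theorem 3.1], applied to the rows of a matrix whose columns form an orthonormal basis of $W$.

*Lemma 2:* Let $W$ be a subspace of $\mathbb R^N$, let $\gamma>1$, and put $\kappa=(\sqrt\gamma+1)/(\sqrt\gamma-1)$. There are weights $w_k\ge0$, at most $\lceil\gamma\dim W\rceil$ of them nonzero, such that

$$\|u\|^2\le\sum_kw_ku_k^2\le\kappa^2\|u\|^2\qquad\text{for all }u\in W.$$

They can be computed deterministically with polynomially many operations.

We take for $W$ the span of $Q^T\mathcal SQ$, the matrices $U$, $B$, $\tilde B$, and the matrix of all ones. With $\|X\|_w^2=\sum_{i,j}w_{ij}X_{ij}^2$ we get

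$$\|X\|_F\le\|X\|_w\le\kappa\|X\|_F\qquad\text{for all }X\in W. \tag{4}$$

A pair is *selected* if $w_{ij}>0$. At most $\lceil\gamma(r+4)\rceil$ pairs are selected. The selection uses no function values and no knowledge of $L$ or $\omega$. The curvature matrix is

$$C=\operatorname*{argmin}_{X\in\mathcal S}\ \sum_{w_{ij}>0}w_{ij}\,(q_i^TXq_j-c_{ij})^2, \tag{5}$$

which is unique by (4).

*Lemma 3:* For any $x$, let $E_{ij}=c_{ij}-\varphi_{ij}(x)$ on the selected pairs and $E_{ij}=0$ elsewhere. Then $\|C-H(x)\|_F\le\|E\|_w$.

*Proof.* Since $H(x)\in\mathcal S$, the matrix $Q^T(C-H(x))Q$ is the $w$-orthogonal projection of $E$ onto $Q^T\mathcal SQ$. Its weighted norm is therefore at most $\|E\|_w$. Now use the left inequality in (4). □

## IV. Convergence theory

We bound the entries of $E$ in three ways. The first uses the fact that a row of the Hessian depends only on neighboring variables.

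*Lemma 4:* Assume (M). If $x,y\in\Omega$ and $\|y-x\|\le\eta$, with $\eta>0$, then

$$|\varphi_{ij}(y)-\varphi_{ij}(x)|\le\sqrt{2m}\;\omega\big(\eta\sqrt{D/m}\big)\,U_{ij}.$$

*Proof.* For $a\in V_I$, the derivative $\partial_af$ depends only on the variables in $N_I$. Hence the rows of $H$ indexed by $V_I$ are supported on $N_I$, and they are the same at $y$ as at the point $x+(y-x)_{N_I}\in\Omega$. With $t_I=\|(y-x)_{N_I}\|$ this gives

$$|\varphi_{ij}(y)-\varphi_{ij}(x)|\le\sum_I\|(q_i)_{V_I}\|\,\|(q_j)_{N_I}\|\,\omega(t_I)\le U_{ij}\Big(\sum_I\omega(t_I)^2\Big)^{1/2}.$$

Each variable lies in at most $D$ of the sets $N_I$, so $\sum_It_I^2\le D\eta^2$. Put $t_0=\eta\sqrt{D/m}$. Concavity and monotonicity give $\omega(t)\le\omega(t_0)\max\{1,t/t_0\}$. Therefore

$$\sum_I\omega(t_I)^2\le\omega(t_0)^2\,(m+D\eta^2/t_0^2)=2m\,\omega(t_0)^2.\qquad\square$$

A single dense row makes $D$ large. The second estimate avoids $D$. It uses the fact that displacements within a rectangle are combinations of $q_i$ and $q_j$. We charge each pair of adjacent groups to the earlier one, a device familiar from triangle counting [5].

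*Lemma 5:* Assume (L) and $f\in C^3$. A difference with corner $y$ and $|h|,|h'|\le t$ satisfies

$$|c_{ij}-\varphi_{ij}(y)|\le LtB_{ij}.$$

*Proof.* Let $T$ be the third derivative of $f$ at any point. It is a symmetric trilinear form of norm at most $L$, and $T(e_a,e_b,\cdot)=0$ for $(a,b)\notin\mathcal P$. Write $u=q_i$ and $v=q_j$. Expanding the first two arguments over the groups and using symmetry,

$$T(u,u,v)=\sum_IT\big(u_{V_I},\,2u_{O_I}-u_{V_I},\,v_{N_I}\big).$$

Since $\|2u_{O_I}-u_{V_I}\|\le2\|u_{O_I}\|$ and $\sum_I\|u_{V_I}\|^2=1$, the Cauchy–Schwarz inequality gives

$$|T(u,u,v)|\le2L\sum_I\|u_{V_I}\|\,\|u_{O_I}\|\,\|v_{N_I}\|\le2LY_{ij}.$$

Thus the derivative of $\varphi_{ij}$ along $q_i$ is bounded by $2LY_{ij}$. In the same way its derivative along $q_j$ is bounded by $2LY_{ji}$. The integrand in Lemma 1 therefore differs from $\varphi_{ij}(y)$ by at most $2Lt(t_1Y_{ij}+t_2Y_{ji})$. Integration gives the result. □

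The third estimate allows displacements in any direction. We apply Lemma 5 to auxiliary rectangles, which are never sampled, to show that $\varphi_{ij}$ is nearly affine. The passages from third to second and from second to first differences are the classical arguments of Marchaud and Zygmund, see [6, Chapter 2].

*Lemma 6:* Assume (L) and $f\in C^3$. Fix $x$ and $\eta>0$, and put $\nu=\lceil2\log_2n\rceil$. Let $\bar T$ be the average of $\nabla^3f$ over the ball with center $x$ and radius $2^\nu\eta$. Then, for $\|z\|\le\eta$,

$$|\varphi_{ij}(x+z)-\varphi_{ij}(x)|\le\eta\Big(\|\bar T(q_i,q_j,\cdot)\|+24(\nu+2)L\tilde B_{ij}+\frac{2L}{n}\Big).$$

*Proof.* Write $\varphi=\varphi_{ij}$ and $\Delta_z\varphi(y)=\varphi(y+z)-\varphi(y)$. In the first two steps $z$ is any nonzero vector.

*Third differences.* Let $G_t(y)$ be the difference (2) with corner $y$ and $h=h'=t>0$. By Lemma 5, $|G_t-\varphi|\le LtB_{ij}$ everywhere. Since $|\Delta_z^3f|\le L\|z\|^3$, we also have $|\Delta_z^3G_t|\le4L\|z\|^3/t^2$. Hence

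$$|\Delta_z^3\varphi|\le8LtB_{ij}+4L\|z\|^3/t^2.$$

Take $t=\|z\|B_{ij}^{-1/3}$, or let $t\to\infty$ if $B_{ij}=0$. This gives $|\Delta_z^3\varphi|\le12L\tilde B_{ij}\|z\|$.

*Second differences.* Let $Z=\sup_{y,\,z\ne0}|\Delta_z^2\varphi(y)|/\|z\|$. It is finite because $\varphi$ is Lipschitz. The identity

$$4\Delta_z^2\varphi(y)=\Delta_{2z}^2\varphi(y)-\Delta_z^3\varphi(y+z)-3\Delta_z^3\varphi(y)$$

gives $4Z\le2Z+48L\tilde B_{ij}$. Thus $Z\le24L\tilde B_{ij}$.

*First differences.* Now let $\|z\|\le\eta$. Applying $\Delta_{2z}-2\Delta_z=\Delta_z^2$ at the scales $z,2z,\dots,2^{\nu-1}z$ yields, for every $y$,

$$|\Delta_z\varphi(y)-2^{-\nu}\Delta_{2^\nu z}\varphi(y)|\le\nu Z\eta/2. \tag{6}$$

Moreover, $\Delta_u\Delta_v\varphi(x)=\Delta^2_{(u+v)/2}\varphi(x)-\Delta^2_{(u-v)/2}\varphi(x+v)$, so

$$|\Delta_u\Delta_v\varphi(x)|\le Z(\|u\|+\|v\|).$$

Use this with $u=2^\nu z$, and use (6) at $y=x$ and $y=x+v$. For all $\|v\|\le2^\nu\eta$ we obtain

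$$|\Delta_z\varphi(x)-\Delta_z\varphi(x+v)|\le(\nu+2)Z\eta. \tag{7}$$

*Averaging.* We average

$$\Delta_z\varphi(x+v)=\int_0^1\nabla^3f(x+v+tz)(q_i,q_j,z)\,dt$$

over $\|v\|\le2^\nu\eta$. The ball defining $\bar T$ and its translate by $tz$ share a ball of radius $(2^\nu-1)\eta$. The fraction of either ball lying outside the other is therefore at most $n2^{-\nu}\le1/n$. The integrand is bounded by $L\eta$, so the average differs from $\bar T(q_i,q_j,z)$ by at most $2L\eta/n$. Together with (7) and the bound on $Z$, this proves the lemma. □

We can now prove the main result.

*Theorem 7:* Let $f\in C^2$ have pattern $\mathcal P$. For any grouping, any orthogonal $Q$ and any $\gamma>1$, let $C$ be computed by (5) from at most $\lceil\gamma(r+4)\rceil$ differences. Put $\kappa=(\sqrt\gamma+1)/(\sqrt\gamma-1)$, and suppose that all rectangles lie within distance $\eta$ of $x$.

(a) If (M) holds on a box containing $x$ and the rectangles, then

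$$\|C-H(x)\|_F\le\kappa\sqrt{2mR}\;\omega\big(\eta\sqrt{D/m}\big).$$

Under (L) the right-hand side equals $\kappa\sqrt{2DR}\,L\eta$.

(b) If (L) holds and all differences have corner $x$ and $|h|,|h'|\le\delta$, then

$$\|C-H(x)\|_F\le2\kappa\sqrt\Lambda\,L\delta.$$

(c) If (L) holds, then for arbitrary corners

$$\|C-H(x)\|_F\le200\,\kappa\,(n\Lambda)^{1/3}(\log_2n)\,L\eta.$$

*Proof.* By Lemma 3 it suffices to bound $\|E\|_w$. For (a), Lemmas 1 and 4 bound $|E|$ entrywise by $\sqrt{2m}\,\omega(\eta\sqrt{D/m})\,U$, and $\|U\|_w\le\kappa\sqrt R$ by (3) and (4).

For (b) and (c) we may assume that $f$ is smooth. Indeed, mollification preserves the pattern and (L), and the mollified values and Hessians converge pointwise. The matrix $C$ is a fixed linear function of finitely many values, so the bounds pass to the limit.

Part (b) follows from Lemma 5 and $\|B\|_w\le2\kappa\sqrt\Lambda$.

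For (c), each matrix $\bar T_a=\bar T(\cdot,\cdot,e_a)$ belongs to $\mathcal S$. By (4),

$$\sum_{i,j}w_{ij}\|\bar T(q_i,q_j,\cdot)\|^2=\sum_a\|Q^T\bar T_aQ\|_w^2\le\kappa^2\sum_{(a,b)\in\mathcal P}\|\bar T(e_a,e_b,\cdot)\|^2\le\kappa^2L^2|\mathcal P|.$$

Lemmas 1 and 6, with (3) and (4), now give

$$\|E\|_w\le\kappa L\eta\Big(\sqrt{|\mathcal P|}+24(\nu+2)(4n\Lambda)^{1/3}+2\Big).$$

Since $|\mathcal P|\le\min\{n^2,\Lambda\}$, we have $\sqrt{|\mathcal P|}\le(n\Lambda)^{1/3}$. Also $\nu+2\le5\log_2n$ and $120\cdot4^{1/3}+3<200$, which proves (c). □

Theorem 7 and Table II give all upper bounds in Table I. With a single group, (a) gives $\sqrt2\,\kappa\,n\,\omega(\eta)$ for every pattern. For a band of half-width $s$ it gives

$$\|C-H(x)\|_F=O\big(n\,\omega(\eta\sqrt{s/n})\big). \tag{8}$$

The same bound holds with $s=1$ when the number of nonzeros per row is bounded.

Part of the gain survives with exactly $r$ differences, as in [9]. The proof is the maximal volume argument [10], applied after rescaling the rows.

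*Proposition 8:* There are $r$ pairs for which the equations $q_i^TCq_j=c_{ij}$ have a unique solution $C\in\mathcal S$, and this solution satisfies Theorem 7(a) and (b) with $\kappa$ replaced by $\sqrt3\,r$.

*Proof.* Define $\beta_{ij}>0$ by $\beta_{ij}^2=U_{ij}^2/R+B_{ij}^2/(4\Lambda)+1/n^2$, so that $\sum_{i,j}\beta_{ij}^2\le3$. The functionals $X\mapsto q_i^TXq_j/\beta_{ij}$ span the dual of $\mathcal S$. Choose $r$ of them whose determinant, in a fixed basis, has the largest absolute value. By Cramer's rule every other one is a combination of these with coefficients in $[-1,1]$.

If $|E_{ij}|\le\varepsilon\beta_{ij}$ on the chosen pairs, it follows that $|q_i^T(C-H(x))q_j|\le r\varepsilon\beta_{ij}$ for all pairs. Hence $\|C-H(x)\|_F\le\sqrt3\,r\varepsilon$. Now apply Lemmas 4 and 5 as before, using $U_{ij}\le\sqrt R\,\beta_{ij}$ and $B_{ij}\le2\sqrt\Lambda\,\beta_{ij}$. □

For tridiagonal Hessians this gives the factor $O(n^{3/2})$ with a square system.

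We turn to the search method. The step from Hessian accuracy to second-order stationarity follows [1], [11]. The new part is the size of the error term.

*Theorem 9:* Let $f\in C^2$ have pattern $\mathcal P$, and let $\{x:f(x)\le f(x_0)\}$ be compact. Let $\rho$ be positive and nondecreasing on $(0,\infty)$, with $\rho(\delta)=o(\delta^2)$ as $\delta\downarrow0$. Then the method of Figure 1 has $\delta_k\to0$, and (M) holds on a compact box containing all sampled points. Whenever step 2 is executed,

$$\|C_k-H(x_k)\|_F\le\varepsilon_k:=\kappa\sqrt{2mR}\;\omega\big(2\delta_k\sqrt{D/m}\big)\longrightarrow0.$$

Under (L) one may instead take $\varepsilon_k=2\kappa\sqrt\Lambda\,L\delta_k$. At the iterations where the step length is halved,

$$\lambda_{\min}(H(x_k))\ge-2\varepsilon_k-\omega(\delta_k)-2\rho(\delta_k)/\delta_k^2,$$

and every limit point of these iterates is second-order stationary.

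*Proof.* Fix $t>0$. A successful iteration with $\delta_k\ge t$ lowers $f$ by at least $\rho(t)$, so there are finitely many of them. After the last one, a step length of at least $t$ is halved and a smaller one is at most doubled. Hence eventually $\delta_k<2t$. Thus $\delta_k\to0$ and the sampled points are bounded. The bounds on $C_k$ follow from Theorem 7.

Suppose that step 3 fails. Let $v$ be a polled eigenvector for the smallest eigenvalue of $C_k$. Adding the inequalities $f(x_k\pm\delta_kv)\ge f(x_k)-\rho(\delta_k)$ and using Lemma 1 gives

$$v^TH(x_k)v\ge-\omega(\delta_k)-2\rho(\delta_k)/\delta_k^2.$$

Also $\lambda_{\min}(H(x_k))\ge v^TC_kv-\varepsilon_k\ge v^TH(x_k)v-2\varepsilon_k$, which proves the eigenvalue bound. Finally, the failed poll and Taylor's theorem give, for every $i$,

$$|q_i^T\nabla f(x_k)|\le\frac{\rho(\delta_k)}{\delta_k}+\frac{\delta_k}2\max_\Omega\|H\|\longrightarrow0.\qquad\square$$

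## V. The worst-case functions

We construct functions that have a large Hessian at the origin although all observed data vanish. An estimator then receives the same data from $f$ and $-f$. For one of them its spectral error at the origin is at least $\|\nabla^2f(0)\|$, in expectation if it is randomized. Both constructions have bounded Hessians. Adding the same large multiple of $\|x\|^2$ to $f$ and $-f$ therefore makes their level sets compact without affecting the argument.

Fix a smooth function $\psi$ that equals $1$ on $(-\infty,1]$ and $0$ on $[4,\infty)$, and put $\chi(u)=\psi(\|u\|^2)$. Then $\chi=1$ for $\|u\|\le1$ and $\chi=0$ for $\|u\|\ge2$. The derivatives of $\chi$ up to order three are bounded independently of the dimension. We write $\mathbf 1$ for the vector of ones in $\mathbb R^s$.

### A. Function I – Invisible on the Mesh

The directions below have the property that, at mesh points, every block of variables determines the sum of the variables in one distinguished block. Small perturbations in all blocks can then cancel a large quadratic term in that block.

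*Theorem 10:* For every integer $K\ge2$ there is $c_K>0$ with the following property. Suppose that $\mathcal P$ contains $m$ disjoint full diagonal blocks of size $s$. Then there is an orthogonal $Q$ such that, for every $\delta>0$ and every $\omega$ as in (M), some $f$ with pattern $\mathcal P$ satisfies (M) on $\mathbb R^n$ and

$$f(\delta Qt)=0\quad\text{for all }t\in\mathbb Z^n\text{ with }\|t\|_1\le K,$$

$$\|\nabla^2f(0)\|\ge c_K\,ms\,\omega(\delta/\sqrt m).$$

*Proof.* Fix a prime $p>2K$. Let $\mu=p^k$ be the largest power of $p$ not exceeding $m$, where $k=0$ is allowed. Write $\operatorname{cas}=\cos+\sin$, and let $F$ be the Hartley matrix

$$F_{ai}=\operatorname{cas}(2\pi\,a\cdot i/p),\qquad a,i\in(\mathbb Z/p\mathbb Z)^k.$$

The identity $\operatorname{cas}\theta\operatorname{cas}\theta'=\cos(\theta-\theta')+\sin(\theta+\theta')$ gives $F^TF=\mu I$. Row $0$ of $F$ consists of ones. Let $u_a\in\mathbb R^s$ denote the variables in $\mu$ of the blocks. We take $Q=\mu^{-1/2}F\otimes I_s$ on these variables, and the identity on the others.

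We first show that

$$\ell(c)=\sum_{l=0}^{p-1}c_l\operatorname{cas}(2\pi l/p)$$

is injective on $\mathcal C=\{c\in\mathbb Z^p:\|c\|_1\le K\}$. Suppose that $\ell(c)=0$ for an integer vector with $\|c\|_1\le2K$. Put $\zeta=e^{2\pi\mathrm i/p}$ and $\xi=\sum_lc_l\zeta^l$. Then $\operatorname{Re}\xi+\operatorname{Im}\xi=0$, that is, $\bar\xi=\mathrm i\xi$. The only roots of unity in $\mathbb Q(\zeta)$ are $\pm\zeta^l$, so $\mathrm i\notin\mathbb Q(\zeta)$ and hence $\xi=0$. The minimal polynomial of $\zeta$ is $1+X+\dots+X^{p-1}$, so all $c_l$ are equal. Since $\|c\|_1<p$, they vanish. This proves injectivity. Let $\theta>0$ be the smallest gap in the finite set $\ell(\mathcal C)$. It depends only on $K$.

Put $\sigma=\delta/\sqrt\mu$. At a mesh point $\delta Qt$ with $\|t\|_1\le K$ we have $u_a=\sigma z_a$, where

$$(z_a)_\alpha=\sum_iF_{ai}t_{i\alpha}=\ell(c),\qquad c_l=\sum_{i:\ a\cdot i=l}t_{i\alpha},\qquad c\in\mathcal C.$$

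By injectivity, $(z_a)_\alpha$ determines $\sum_lc_l=\sum_it_{i\alpha}$. Let $\mathcal Z\subset\mathbb R^s$ be the finite set of all vectors $z_a$ that occur. Its points are at least $\theta$ apart, and there is a function $\tau:\mathcal Z\to[-K,K]$ with $\tau(0)=0$ such that

$$\tau(z_a)=\sum_{i,\alpha}t_{i\alpha}=\mathbf 1^Tz_0\qquad\text{for all }a\text{ and }t. \tag{9}$$

Define

$$\Phi(z)=\sum_{z'\in\mathcal Z}\tau(z')^2\,\chi\big(5(z-z')/\theta\big),\qquad g=\mu(\mathbf 1^Tu_0)^2-\sigma^2\sum_a\Phi(u_a/\sigma).$$

The terms of $\Phi$ have disjoint supports. Hence $\Phi=\tau^2$ on $\mathcal Z$ and $\Phi$ vanishes near $0$. Its second and third derivatives are bounded in terms of $K$ alone. By (9), $g$ vanishes at the mesh points, and $\|\nabla^2g(0)\|=2\mu s$.

The Hessian of $g$ is block diagonal, so for a constant $M_K$,

$$\|\nabla^2g(x)-\nabla^2g(y)\|\le M_K\min\{1,\|x-y\|/\sigma\}.$$

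Concavity and monotonicity give $\omega(\lambda)\ge\omega(\sigma)\min\{1,\lambda/\sigma\}$ for $\lambda\ge0$. Thus $f=\omega(\sigma)g/M_K$ satisfies (M). Since $\mu>m/p$ and $\sigma\ge\delta/\sqrt m$, the claim holds with $c_K=2/(pM_K)$. □

For $K=2$ the mesh points include all poll points and all points $\pm\delta q_i\pm\delta q_j$. The bound therefore applies to every estimator built from these values, whether or not it is linear.

Every pattern admits $m=n$, $s=1$, and a band of half-width $s$ admits $m=\lfloor n/s\rfloor$. Hence (8) has the optimal order for every $\omega$, in both cases in which it was stated. Under (L) the lower bound is $c_Ks\sqrt m\,L\delta$, which gives every entry $\Theta(\cdot)$ in Table I.

### B. Function II – A Border That Records the Pair

When the corners may move, a small dense border can record which difference is being taken, and the Hessians of all blocks can adapt to it.

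*Theorem 11:* There is an absolute constant $c>0$ with the following property. Suppose that $\mathcal P$ contains $m$ disjoint full diagonal blocks of size $s$, and that $k\ge2\log_2n$ further variables have full rows. Let $L,\eta>0$. Then there are an orthogonal $Q$, a corner for each pair $(i,j)$, and a function $f$ with pattern $\mathcal P$ satisfying (L), such that:

- for $|h|,|h'|\le\eta/22$, all rectangles lie within distance $\eta$ of the origin and all differences (2) vanish;
- $\|\nabla^2f(0)\|\ge c\,s\,m^{2/3}L\eta$.

*Proof.* Let $\mu$ be the largest power of two not exceeding $m$. Let $F$ be a Hadamard matrix of order $\mu$ whose row $0$ consists of ones. Take $Q=\mu^{-1/2}F\otimes I_s$ on $\mu$ blocks $u_0,\dots,u_{\mu-1}$, and the identity elsewhere. We call the columns of the first part *block directions* and index them by $(i,\alpha)$. Let $y\in\mathbb R^k$ denote the border variables, and put $\delta=\eta/11$ and $\sigma=\delta\mu^{-1/3}$.

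In the ball $\|y\|\le10\delta$, choose a maximal set of points that contains $0$ and has mutual distances at least $5\delta$. Balls of radius $5\delta$ about these points cover the large ball, so there are at least $2^k\ge n^2$ points. We can therefore assign a different nonzero point $y_\pi$ to every unordered pair $\pi=\{(i,\alpha),(j,\beta)\}$ of block directions, equal directions included.

Let $S_\pi=e_\alpha e_\beta^T+e_\beta e_\alpha^T$ if $\alpha\ne\beta$, and $S_\pi=e_\alpha e_\alpha^T$ otherwise. Then $\|S_\pi\|=e_\alpha^TS_\pi e_\beta=1$. Define

$$\Psi_\pi(u)=\frac\sigma2\sum_aF_{ai}F_{aj}\,(u_a^TS_\pi u_a)\,\chi(u_a/\sigma),$$

$$g(u,y)=\frac{\mu\sigma}2(\mathbf 1^Tu_0)^2-\sum_\pi\chi\Big(\frac{y-y_\pi}\delta\Big)\Psi_\pi(u).$$

The function $g$ has pattern $\mathcal P$.

For $0\le l\le3$, the $l$th derivative of each term of $\Psi_\pi$ is $O(\sigma^{3-l})$. The terms depend on disjoint blocks, so with absolute constants

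$$|\Psi_\pi|=O(\mu\sigma^3),\quad\|\nabla\Psi_\pi\|=O(\sqrt\mu\,\sigma^2),\quad\|\nabla^2\Psi_\pi\|=O(\sigma),\quad\|\nabla^3\Psi_\pi\|=O(1).$$

By the choice of $\sigma$, the $l$th derivative of $\Psi_\pi$ is $O(\delta^{3-l})$. The factors $\chi((y-y_\pi)/\delta)$ have disjoint supports, and their $l$th derivatives are $O(\delta^{-l})$. The product rule gives $\|\nabla^3g\|\le M$ for an absolute constant $M$.

For the pair $\pi$, take the corner with $y=y_\pi$ and all other variables zero. On its rectangle we have $y=y_\pi$ and $\|u_a\|\le\delta/\sqrt\mu\le\sigma$. There $g$ is quadratic in $u$, and the difference equals

$$\mu\sigma\cdot\frac1\mu-\sigma\sum_a\frac{(F_{ai}F_{aj})^2}{\mu}=0.$$

For every other pair, take the origin as corner. On its rectangle $\|y\|\le\delta$, so only the first term of $g$ is present. That term is constant along one of the two directions, and the difference vanishes again. All rectangles lie within distance $11\delta=\eta$ of the origin.

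Finally, $\|\nabla^2g(0)\|=\mu\sigma s=s\mu^{2/3}\delta$ and $\mu>m/2$. The function $f=Lg/M$ has the required properties. □

If the blocks and the border all have size $s$, then $sm^{2/3}$ is of order $(nr)^{1/3}$. Theorem 7(c) is therefore optimal for these patterns up to the factor $\log n$, among all estimators that use the differences (2).

## VI. Discussion

For banded patterns and patterns with a bounded number of nonzeros per row, we have determined the worst-case accuracy of the curvature matrix up to a constant factor. Under (L), the factor $\|A^{-1}\|\,n$ in (1) becomes $O(\sqrt r)$. The root mean square error per nonzero entry is then $O(L\eta)$, whatever the dimension and the search directions.

For bordered patterns it matters whether the differences share a corner. With blocks and border of size $\lceil2\log_2n\rceil$, the factors are $n^{1/2}$ and $n^{2/3}$ up to logarithms. Theorem 11 concerns arbitrary corners within a given radius, which is the setting of (1). It does not assert that a particular run of a search method produces those corners.

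Three gaps remain. With exactly $r$ differences, the best factor for tridiagonal Hessians lies between orders $n^{1/2}$ and $n^{3/2}$. We do not know whether the logarithm in Theorem 7(c) is needed. The entries of Table I that carry only an upper bound are not claimed to be sharp.

## References

[1] M. A. Abramson, L. Frimannslund, and T. Steihaug. A subclass of generating set search with convergence to second-order stationary points. *Optimization Methods and Software*, 29(5):900–918, 2014.

[2] A. S. Bandeira, K. Scheinberg, and L. N. Vicente. Computation of sparse low degree interpolating polynomials and their application to derivative-free optimization. *Mathematical Programming*, 134:223–257, 2012.

[3] J. Batson, D. A. Spielman, and N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM Journal on Computing*, 41(6):1704–1721, 2012.

[4] C. Boutsidis, P. Drineas, and M. Magdon-Ismail. Near-optimal coresets for least-squares regression. *IEEE Transactions on Information Theory*, 59(10):6880–6892, 2013.

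[5] N. Chiba and T. Nishizeki. Arboricity and subgraph listing algorithms. *SIAM Journal on Computing*, 14(1):210–223, 1985.

[6] R. A. DeVore and G. G. Lorentz. *Constructive Approximation*. Springer, 1993.

[7] N. Doikov and G. N. Grapiglia. First and zeroth-order implementations of the regularized Newton method with lazy approximated Hessians. arXiv:2309.02412, 2023.

[8] L. Frimannslund and T. Steihaug. A generating set search method using curvature information. *Computational Optimization and Applications*, 38(1):105–121, 2007.

[9] L. Frimannslund and T. Steihaug. On a new method for derivative free optimization. *International Journal on Advances in Software*, 4(3–4), 2011.

[10] S. A. Goreinov, E. E. Tyrtyshnikov, and N. L. Zamarashkin. A theory of pseudoskeleton approximations. *Linear Algebra and its Applications*, 261:1–21, 1997.

[11] S. Gratton, C. W. Royer, and L. N. Vicente. A second-order globally convergent direct-search method and its worst-case complexity. *Optimization*, 65(6):1105–1128, 2016.

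[12] A. Griewank and Ph. L. Toint. On the unconstrained optimization of partially separable functions. In M. Powell, editor, *Nonlinear Optimization 1981*, pages 301–312. Academic Press, 1982.

[13] M. Gu and S. C. Eisenstat. Efficient algorithms for computing a strong rank-revealing QR factorization. *SIAM Journal on Scientific Computing*, 17(4):848–869, 1996.

[14] W. Hare, G. Jarry-Bolduc, and C. Planiden. A matrix algebra approach to approximate Hessians. arXiv:2304.03222, 2023.

[15] T. G. Kolda, R. M. Lewis, and V. Torczon. Optimization by direct search: New perspectives on some classical and modern methods. *SIAM Review*, 45:385–482, 2003.
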